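# Fast Relative-Error Approximation Algorithm for Kernel Ridge Regression with Any Rotation-Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lyu, King and Zhang showed that linear ridge regression with $n$ samples and $p\gg n$ features can be solved to relative error $\epsilon$ in $\tilde O(\mathrm{nnz}(A)+n^3/\epsilon^2)$ time, on every input. We obtain the same guarantee in the same time for every rotation-invariant kernel that is positive semidefinite in all dimensions. This covers polynomial kernels of any degree, Gaussian, Laplace and Matérn kernels of any bandwidth, and ReLU neural tangent kernels. The running time does not depend, even logarithmically, on the degree, the bandwidth, the radius of the data, the regularization parameter or any condition number.

The algorithm reads $A$ once and approximates the entire spectrum of the kernel matrix within a factor $1\pm\epsilon$. Its oblivious sketch has $\tilde O(n^2/\epsilon^2)$ columns, and we show that $\Omega(n^2/\epsilon^2)$ are necessary. We also bound the risk inflation and extend the guarantee to all convex losses.

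## 1 INTRODUCTION

Let $A$ be an $n\times p$ design matrix with rows $a_1,\dots,a_n$, let $b\in\mathbb R^n$ and let $\lambda>0$. For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H$, kernel ridge regression asks for

$$f^*=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^n (f(a_i)-b_i)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$

With $K_{ij}=\kappa(a_i,a_j)$, the solution is

$$f^*=\sum_i\alpha_i^*\,\kappa(a_i,\cdot),\qquad \alpha^*=(K+\lambda I)^{-1}b. \tag{2}$$

When $p\gg n$, the expensive step is computing $AA^T$ in order to form $K$. We want to avoid it and still find coefficients $\tilde\alpha$ whose predictor $\tilde f=\sum_i\tilde\alpha_i\kappa(a_i,\cdot)$ satisfies

$$\|\tilde f-f^*\|_{\mathcal H}\le\epsilon\|f^*\|_{\mathcal H}. \tag{3}$$

For the linear kernel, Chen et al. [4] achieved (3) in $\tilde O(\mathrm{nnz}(A)+n^3/\epsilon^2)$ time for all $A$, $b$ and $\lambda$. Their non-linear extension treats an additive kernel, in which different features do not interact. Later sketches handle polynomial and Gaussian kernels, at a cost that grows with the degree, the radius of the data or $1/\lambda$.

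**Our contributions.** We show that none of these costs is necessary. For every rotation-invariant kernel (Definition 1), we compute in $O(\mathrm{nnz}(A))+\tilde O(n^3/\epsilon^2)$ time a matrix $\tilde K$ with

$$(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K.$$

This gives (3) for all $b$ and $\lambda$ at once (Theorem 1). We know of no earlier algorithm that achieves (3) on all inputs in $\tilde O(\mathrm{nnz}(A))+\mathrm{poly}(n/\epsilon)$ time, even for the Gaussian kernel. We also prove that any oblivious sketch $AS^T$ supporting (3) for this class has $\Omega(n^3/\epsilon^2)$ entries (Theorem 4).

The obstacle is that a kernel of degree $q$ can turn a distortion $1+\epsilon$ of the data into $(1+\epsilon)^q$, and the Gaussian kernel contains every degree. Our main technical result bounds this amplification independently of $q$. Put the samples in random order and orthogonalize them. If the sample norms are held fixed, an error in the inner product of the $j$-th and $j'$-th basis vectors is amplified by only about $n/\sqrt{jj'}$. We can therefore estimate that inner product from about $n^3/(\epsilon^2jj')$ coordinates, and these costs sum to $\tilde O(n^3/\epsilon^2)$.

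### 1.1 Related work

**Ridge regression.** The linear algorithm of [4] was refined by Chowdhury, Yang and Drineas [5] and by Kacham and Woodruff [12]. The latter also obtain (3) for the polynomial kernel, in time polynomial in its degree.

**Kernel sketching.** Subspace embeddings for the degree-$q$ polynomial kernel first had size exponential in $q$ [3], and then polynomial in $q$ [1, 19, 23, 24]. For the Gaussian kernel, the latter methods take time polynomial in the radius of the data. For example, Woodruff and Zandieh [24] use $\tilde O(np+\rho^8\epsilon^{-4}d_\lambda^2n+\rho^3n\sqrt{n/\lambda})$ time, where $\rho$ is the squared radius and $d_\lambda$ is the statistical dimension. Recursive Nyström sampling [14] handles any kernel, but evaluates about $d_\lambda$ columns of $K$.

These methods can be faster than ours when their parameters are small. For non-polynomial kernels, however, they approximate $K+\lambda I$ or allow an additive error. Such an approximation does not imply (3).

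The closest work is by Musco and Woodruff [15]. They sketch radial kernels in input-sparsity time, with an additional term polynomial in the inverse of a small eigenvalue of $K$. They ask whether that dependence can be removed, and connect the question to kernel subspace embeddings that preserve the full spectrum. Theorem 1 computes such a full-spectrum approximation.

**Techniques.** Several ingredients have precedents.

- FitzGerald and Horn [9] studied Hadamard powers by splitting off a Schur complement.
- Testing some factors of a symmetric tensor to control the others is the idea behind quantum de Finetti arguments [17].
- Cohen et al. [7] used uniform row samples to expose the important directions of a matrix.
- Li, Hastie and Church [13] corrected sketched inner products using exact norms.
- Our allocation of sketch sizes follows multilevel Monte Carlo [10].

## 2 PRELIMINARIES

### 2.1 NOTATION

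We write $M'\approx_\epsilon M$ for $(1-\epsilon)M\preceq M'\preceq(1+\epsilon)M$, and $\|c\|_M^2=c^TMc$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log(2n/\epsilon)$ only.

The entrywise product is $\circ$. By the Schur product theorem, $M\preceq M'$ and $W\succeq0$ imply $W\circ M\preceq W\circ M'$. We use this throughout.

As in [4], time counts exact arithmetic operations. Evaluating $\kappa$ from an inner product and two norms counts as one operation. We discard zero columns of $A$, so $p\le\mathrm{nnz}(A)$.

### 2.2 OBLIVIOUS SUBSPACE EMBEDDING

A *sparse embedding* with $t$ rows has independent columns. Each column has one non-zero entry, a random sign in a uniformly random row. We write $H$ for the normalized Walsh–Hadamard matrix and $D$ for a diagonal matrix of random signs.

**Fact 1** ([6, 16, 20], combined as in [4]). *There is a random matrix $S_0$ with $O(n\log 2n)$ rows such that $AS_0^T$ can be computed in $O(\mathrm{nnz}(A)+n^3\log 2n)$ time. With probability at least $0.99$, all $z$ in the row space of $A$ satisfy $\frac12\|z\|^2\le\|S_0z\|^2\le2\|z\|^2$.*

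**Fact 2** ([6, 16]). *A sparse embedding $\Phi$ with $t$ rows satisfies $\mathbb E\|M^T\Phi^T\Phi M-M^TM\|_F^2\le2\|M\|_F^4/t$ for every $M$.*

**Fact 3** (Tropp [21, 22]). *Consider symmetric $d\times d$ matrices.*

*(a) If $Z_1,\dots,Z_m$ are independent, $0\preceq Z_i\preceq I$ and $\mathbb EZ_i\succeq I/2$, then $\frac1m\sum_iZ_i\succeq I/4$ except with probability $de^{-m/16}$.*

*(b) If martingale differences $Z_s$ satisfy $\|Z_s\|_2\le R$ and $\|\sum_s\mathbb E_{s-1}Z_s^2\|_2\le v$, then*

$$\Pr\Big[\max_j\Big\|\sum_{s\le j}Z_s\Big\|_2\ge x\Big]\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

Part (b) contains Bernstein's inequality for scalars and, by symmetric dilation, for rectangular matrices.

### 2.3 ROTATION-INVARIANT KERNELS

**Definition 1.** *We call $\kappa$ a rotation-invariant kernel if*

$$\kappa(x,y)=\sum_{q\ge0}c_q(\|x\|,\|y\|)\Big\langle\frac x{\|x\|},\frac y{\|y\|}\Big\rangle^q,$$

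*where each $c_q$ is a positive semidefinite kernel on $[0,\infty)$ and $\sum_qc_q(s,s)<\infty$ for all $s$. We require $c_q(0,\cdot)=0$ for $q\ge1$, so a zero vector may be assigned any direction.*

By Schoenberg's theorem and its extension to products [18, 11], every continuous positive semidefinite kernel on $\ell_2$ that is invariant under orthogonal maps has this form. Our proofs use only the expansion. It is immediate for polynomial and Gaussian kernels, and it passes to mixtures such as the Laplace and Matérn kernels.

Let $G$ be the matrix of cosines between the rows of $A$. With the row norms fixed,

$$K=\mathcal K(G):=\sum_{q\ge0}\Theta_q\circ G^{\circ q},\qquad \Theta_q=\big(c_q(\|a_i\|,\|a_j\|)\big)_{ij}\succeq0. \tag{4}$$

For any correlation matrix $\tilde G$, computing $\mathcal K(\tilde G)$ takes $n^2$ kernel evaluations.

## 3 ALGORITHMS AND MAIN RESULTS

We first describe the algorithm and state its guarantee. Section 3.1 gives the proof.

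**Algorithm.** Let $r$ be the rank of $A$. Define

$$\Lambda=\mathrm{diag}\Big(\frac n1,\frac n2,\dots,\frac nr\Big),\qquad \|E\|_\Lambda=\|\Lambda^{1/2}E\Lambda^{1/2}\|_F.$$

Since $\Lambda\succeq I$, we have $\|E\|_2\le\|E\|_\Lambda$. For each power of two $k<2r$, let $\mathcal B_k=\{j\in[r]:k/2<j\le k\}$.

**Algorithm 1.** Input: $A$, $b$, $\lambda$, $\kappa$ and a power of two $t$.

1. Put the samples in uniformly random order. Record the row norms and rescale each row to unit length. Below, $A$ denotes the resulting matrix, so $G=AA^T$.
2. Run Gram–Schmidt on the rows of $AS_0^T$ in order, skipping dependent rows. Let $x_i\in\mathbb R^r$ be the coordinates of row $i$ in the resulting basis, and let $X$ have rows $x_i^T$. Let $A_P$ and $T$ consist of the rows of $A$ and $X$ that were not skipped.
3. Compute $B=A_P\Phi^TDH$, where $\Phi$ is a sparse embedding with $t$ rows.
4. For each pair of powers of two $k\le k'<2r$, let $S=I_t$ if $kk'\le n$. Otherwise let $S$ be a fresh sparse embedding with $\lceil nt/(kk')\rceil$ rows. Copy the blocks $\mathcal B_k\times\mathcal B_{k'}$ and $\mathcal B_{k'}\times\mathcal B_k$ of $T^{-1}BS^TSB^TT^{-T}$ into a matrix $\hat\Sigma$.
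5. Let $\tilde\Sigma$ be the point closest to $\hat\Sigma$ in $\|\cdot\|_\Lambda$ in the affine space
$$\mathcal A=\{\Sigma=\Sigma^T:\ x_i^T\Sigma x_i=1\text{ for all }i\}.$$
6. Set $\tilde K=\mathcal K(X\tilde\Sigma X^T)$ and return $\tilde\alpha=(\tilde K+\lambda I)^{-1}b$.

The algorithm reports failure if $\mathcal A$ is empty or $\tilde\Sigma$ is not positive semidefinite.

**Main result.**

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa$ be a rotation-invariant kernel, $A\in\mathbb R^{n\times p}$ and $\epsilon\in(0,1)$. Let $t\ge2$ be the smallest power of two with $t\ge C_0n^2\epsilon^{-2}(\log_2t)^{15}$. With probability at least $0.9$, Algorithm 1 produces*

$$\tilde K\approx_{\epsilon/2}K.$$

*On this event, (3) holds for every $b$ and every $\lambda>0$. The running time is $O(\mathrm{nnz}(A))+\tilde O(n^3/\epsilon^2)$.*

From now on, $\ell=\log_2t=O(\log(2n/\epsilon))$.

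**Running times.** Steps 1–3 take $O(\mathrm{nnz}(A)+nt\ell)$ time.

In step 4, forming $BS^T$ takes $O(nt)$ time. Since $T$ is lower triangular, the required block depends only on the inner products between the first $k$ and the first $k'$ rows of $BS^T$. These take $O(nt)$ time by the choice of $S$, and the triangular solves take $O(n^3)$. There are at most $\ell^2$ pairs.

In step 5, $\tilde\Sigma=\hat\Sigma+\Lambda^{-1}X^T\mathrm{diag}(\mu)X\Lambda^{-1}$, where $\mu$ solves the $n\times n$ system

$$(X\Lambda^{-1}X^T)^{\circ2}\mu=\mathbf 1-\mathrm{diag}(X\hat\Sigma X^T).$$

Steps 5 and 6 therefore take $O(n^3)$ time. The total is $O(\mathrm{nnz}(A)+nt\ell^2)$, using only classical matrix multiplication.

**Remarks.** The algorithm needs only the row norms, $AS_0^T$ and $A\Phi^T$, so one pass over the rows suffices. The kernel enters only in step 6. Evaluating $\tilde f$ at a new point takes one matrix-vector product with $A$ and $n$ kernel evaluations.

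The passage from $\tilde K$ to (3) is the kernel form of [4, Lemma 1].

**Lemma 1.** *If $\tilde K\approx_{\epsilon/2}K$, then $\tilde\alpha=(\tilde K+\lambda I)^{-1}b$ satisfies (3).*

*Proof.* Let $\delta=\tilde\alpha-\alpha^*$. Then $(\tilde K+\lambda I)\delta=(K-\tilde K)\alpha^*$, so

$$\tfrac12\|\delta\|_K^2\le\delta^T\tilde K\delta\le\delta^T(K-\tilde K)\alpha^*\le\tfrac\epsilon2\|\delta\|_K\|\alpha^*\|_K. \tag{5}$$

Finally, $\|\delta\|_K=\|\tilde f-f^*\|_{\mathcal H}$ and $\|\alpha^*\|_K=\|f^*\|_{\mathcal H}$. ∎

### 3.1 PROOF

Assume the event of Fact 1, and put $V^T=T^{-1}A_P$ and $\Sigma^*=V^TV$. The columns of $S_0V$ are the Gram–Schmidt basis, and $S_0$ is injective on the row space of $A$. Hence

$$A=XV^T,\qquad G=X\Sigma^*X^T,\qquad \tfrac12I\preceq\Sigma^*\preceq2I,\qquad \Sigma^*\in\mathcal A.$$

Moreover, $x_i$ is supported on the first $i$ coordinates. Define

$$\mathcal E=\{E=E^T:\ x_i^TEx_i=0\text{ for all }i\},\qquad \Omega=\{\Sigma\in\mathcal A:\ \tfrac18I\preceq\Sigma\preceq8I\}.$$

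For $\Sigma\in\Omega$, the vectors $u_i=\Sigma^{1/2}x_i$ have unit length. Put $N=\Lambda^{-1/2}\Sigma^{-1/2}$ and $\hat E=\Lambda^{1/2}E\Lambda^{1/2}$, so that

$$x_i^TEx_j=(Nu_i)^T\hat E(Nu_j).$$

For $R\subseteq[n]$, let $Q_R$ be the orthogonal projection onto $\{u_i:i\in R\}^\perp$. A *test of rate $\pi$* for a set $U\subseteq[n]$ is a convex combination of projections $Q_R$ with $|R\cap U|\ge\pi|U|/2$.

The first step shows that, after a random ordering, tests dominate the weights.

**Lemma 2.** *Outside an event of probability $0.01$ over the order of the samples, the following holds. For every $\Sigma\in\Omega$ and every non-empty $U\subseteq[n]$, there are tests $Q^{(\pi)}$ for $U$, whose rates $\pi$ are distinct powers of two in $[2/|U|,1/2]$, such that*

$$N^TN\preceq C\ell^2\Big(\frac{I}{|U|}+\sum_\pi\pi Q^{(\pi)}\Big). \tag{6}$$

*The sum may be empty.*

*Proof.* First take $\Sigma=\Sigma^*$. The $u_i$ are then an isometric copy of the rows of $A$. Let $m=100\ell$, and fix a power of two $\pi\in[1/n,1/2]$. Let $R$ contain each sample independently with probability $\pi$, and set $M=\mathbb EQ_R+I/n$. We claim that, except with probability $ne^{-m/16}+e^{-m/3}$,

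$$Q_{[k]}\preceq3M\qquad\text{whenever }2m\pi n\le k\le n. \tag{7}$$

Draw independent copies $R_1,\dots,R_m$ of $R$. Their union has at most $2m\pi n$ elements, except with probability $e^{-m/3}$. List the union in random order, followed by the other samples in random order. By symmetry this is a uniform order, so we may use it to prove the claim. In this order, $Q_{[k]}\preceq Q_{R_i}$ for each $i$.

Put $Z_i=(I+M^{-1/2}Q_{R_i}M^{-1/2})^{-1}$. Then $0\preceq Z_i\preceq I$, and operator convexity of the inverse gives $\mathbb EZ_i\succeq I/2$. By Fact 3(a), except with probability $ne^{-m/16}$,

$$(I+M^{-1/2}Q_{[k]}M^{-1/2})^{-1}\succeq\frac1m\sum_iZ_i\succeq\frac14I.$$

This proves the claim. A union bound gives (7) for all of the at most $\ell$ rates, with probability at least $0.99$.

Now fix $U$. For $\pi\ge m/|U|$, let $Q^{(\pi)}$ be the mean of $Q_R$ conditioned on $|R\cap U|\ge\pi|U|/2$. That condition fails with probability at most $e^{-m/8}\le1/n$. Therefore $M\preceq Q^{(\pi)}+2I/n$.

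Let $x\in\mathbb R^r$ have coordinates $x(j)$, and let $u=(\Sigma^*)^{1/2}x$. The span of $x_1,\dots,x_k$ lies in the first $k$ coordinates, so

$$x^T\Lambda^{-1}x=\frac1n\sum_{k=0}^{n-1}\sum_{j>k}x(j)^2\le\frac2n\sum_{k=0}^{n-1}u^TQ_{[k]}u.$$

The terms with $k<4m^2n/|U|$ contribute at most $10m^2\|u\|^2/|U|$. Every other $k$ satisfies $2m\pi n\le k<4m\pi n$ for a power of two $\pi\in[m/|U|,1/2]$. By (7), the terms belonging to one $\pi$ contribute at most $24m\pi\,u^T(Q^{(\pi)}+2I/n)u$. Summing gives (6) for $\Sigma^*$.

In terms of $x$, the left side of (6) is $x^T\Lambda^{-1}x$, which does not involve $\Sigma$. The right side is a positive combination of squared $\Sigma$-distances from $x$ to fixed subspaces. Every $\Sigma\in\Omega$ satisfies $\Sigma^*\preceq16\Sigma$, so (6) holds on $\Omega$ with a larger constant. ∎

We assume the conclusion of Lemma 2 from now on. The next lemma is the key to the paper. Give $\mathcal E^{\otimes d}$ the Euclidean tensor norm induced by $\|\cdot\|_\Lambda$, and regard a $d$-th derivative along $\mathcal A$ as a linear map on this space.

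**Lemma 3.** *Let $M(\Sigma)=\sum_q\Theta_q\circ(X\Sigma X^T)^{\circ q}$ be any finite sum with $\Theta_q\succeq0$. For all $\Sigma\in\Omega$, $1\le d\le4$ and $\mathcal T\in\mathcal E^{\otimes d}$,*

$$\pm\,\partial^dM(\Sigma)[\mathcal T]\preceq L^d\|\mathcal T\|_\Lambda\,M(\Sigma),\qquad\text{where }L=C\ell^4.$$

*Proof.* For a symmetric $r\times r$ matrix $Q$, let $[Q]$ be the $n\times n$ matrix with entries $u_i^TQu_j$. This map preserves $\preceq$. Within this proof, $G=[I]=X\Sigma X^T$, and **all products and powers of $n\times n$ matrices are entrywise**.

By the Schur product theorem, it suffices to treat $M=G^q$ with $q\ge d$. Define the symmetric matrix $\langle\mathcal T\rangle$ by linear extension of

$$\langle E_1\otimes\dots\otimes E_d\rangle_{ij}=\prod_{s=1}^dx_i^TE_sx_j.$$

The derivative equals $q(q-1)\cdots(q-d+1)\,G^{q-d}\langle\mathcal T\rangle$.

We use Cauchy–Schwarz in the following form. If the Gram matrices of $(\phi_i)$ and $(\psi_i)$ are both at most $\Gamma$, then for every matrix $\mathcal L$ and vector $c$,

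$$\Big|\sum_{i,j}c_ic_j\,\phi_i^T\mathcal L\psi_j\Big|\le\|\mathcal L\|_2\,c^T\Gamma c. \tag{8}$$

Taking $\phi_i=\psi_i=(Nu_i)^{\otimes d}$ and using $N^TN\preceq8I$ gives $\pm\langle\mathcal T\rangle\preceq8^d\|\mathcal T\|_\Lambda G^d$. This settles $q<16$. Assume $q\ge16$, and put $\theta=1/(100\ell)$.

*Step 1: decomposing $G^q$.* We build a finite tree. Each node carries a non-empty set $U$, a matrix $W\succeq0$ supported on $U\times U$, and an integer $h$. The root has $U=[n]$, $W=\mathbf 1\mathbf 1^T$ and $h=q$.

At a node, choose an index $o\in U$ and put $Q_\circ=I-u_ou_o^T$. This is a test of rate $1/|U|$. Take it together with the tests of Lemma 2. List them in increasing order of rate, repeating a test of rate $\pi$ exactly $\lfloor\theta\pi q\rfloor$ times. Call this list $Q_1,\dots,Q_g$.

Successive distinct rates at least double. Thus a test of rate $\pi$ has position $s\le2\theta\pi q$, and $g\le2\theta q$. With $Z=\prod_{s\le g}[I-Q_s]$, telescoping gives

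$$WG^h=WZG^{h-g}+\sum_{s=1}^gW[I-Q_1]\cdots[I-Q_{s-1}][Q_s]\,G^{h-s}. \tag{9}$$

Write $Q_s=\sum_Rp_RQ_R$ as in the definition of a test. For each pair $(s,R)$, create a child with

$$W'=p_R\,W[I-Q_1]\cdots[I-Q_{s-1}][Q_R],\qquad U'=U\setminus R,\qquad h'=h-s.$$

The rows of $[Q_R]$ indexed by $R$ vanish, so $W'$ is supported on $U'\times U'$. If $U'$ is empty, then $W'=0$ and we omit the child.

For a child created by a test of rate $\pi$, we have $|U'|\le(1-\pi/2)|U|$. Hence $s\le4\theta q\ln(|U|/|U'|)$. Summing along a path shows that every node has $h\ge q-4\theta q\ln n\ge0.96q$. Since $g\le0.02q$, we have $h\ge9g$ and $h-g\ge8$, so the construction is well defined.

Summing (9) over the tree gives

$$\sum_{\rm nodes}WZG^{h-g}=G^q,\qquad \sum_{\rm nodes}WZG^{h-g-2d}=G^{q-2d}. \tag{10}$$

The second identity is the same computation with every exponent lowered by $2d$. By (9), the matrices $WG^h$ at any one depth sum to at most $G^q$. There are at most $n$ depths, because $U$ shrinks at every step. Therefore

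$$\sum_{\rm nodes}WG^h\preceq nG^q. \tag{11}$$

*Step 2: a moment bound.* At a node, put $F=G+\ell^{-1}\sum_{s\le g}[Q_s]$. We claim that

$$WZF^{2d}G^{h-g-2d}\preceq C\,WZG^{h-g}+\tfrac1nWG^h. \tag{12}$$

Fix $c\in\mathbb R^n$, and write $Q_{s,1}=Q_s$ and $Q_{s,0}=I-Q_s$. Consider binary arrays $\xi$ with rows $s=1,\dots,g$ and columns $j=0,\dots,8$. Define a non-negative measure on them by

$$\mathsf m(\xi)=c^T\Big(WG^{h-9g}\prod_{s,j}[Q_{s,\xi_{sj}}]\Big)c.$$

Summing over one entry of $\xi$ replaces its factor by $G$. Let $\nu_j$ be the number of ones in column $j$, and let $\nu=\sum_j\nu_j$. The total mass is $c^T(WG^h)c$, and the mass of $\{\nu_0=0\}$ is $c^T(WZG^{h-g})c$. Expanding the product below also gives

$$c^T(WZF^{2d}G^{h-g-2d})c=\int_{\nu_0=0}\prod_{j=1}^{2d}\Big(1+\frac{\nu_j}\ell\Big)\,d\mathsf m\le\int_{\nu_0=0}\Big(1+\frac\nu\ell\Big)^8d\mathsf m.$$

The measure is invariant under permutations within each row. Given the row sums $n_s$, the event $\nu_0=0$ therefore has conditional probability $\prod_s(1-n_s/9)\le e^{-\nu/9}$.

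Choose an absolute constant $C_1$ with $(1+x)^8e^{-x/9}\le e^{-1}$ for all $x\ge C_1$. On $\{\nu\le C_1\ell\}$, the integrand is at most $(1+C_1)^8$. On the complement, $(1+\nu/\ell)^8e^{-\nu/9}\le e^{-\ell}\le1/n$. These two parts give the two terms of (12).

*Step 3: using the fixed norms.* At the same node, let $P=Q_\circ/|U|+\sum_\pi\pi Q^{(\pi)}$. There are at most $\ell$ rates, so the rounding in Step 1 gives $\theta qP\preceq\ell I+\sum_sQ_s$. That is,

$$[P]\preceq\frac{100\ell^2}{q}F. \tag{13}$$

The form $P$ is positive definite on $u_o^\perp$. Let $z$ minimize $z^TPz$ subject to $u_o^Tz=1$, and put $J=I-zu_o^T$. Then $J$ projects onto $u_o^\perp$ along $z$. Since $z$ is $P$-orthogonal to $u_o^\perp$, we have $J^TPJ\preceq P$.

Define $\gamma_i=u_o^Tu_i$, $v_i=Nu_i$ and $w_i=NJu_i$. Using $J^TJ=J^TQ_\circ J$ and $[Q_\circ]\preceq G$, we obtain from (6) and (13), with $\beta=C\ell^4/q$,

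$$\mathrm{Gram}(w)\preceq C\ell^2[P]\preceq\beta F,\qquad [Q_\circ]\,\mathrm{Gram}(v)\preceq C\ell^2G[P]\preceq\beta F^2. \tag{14}$$

Let $E\in\mathcal E$, so that $v_i^T\hat Ev_i=0$ for all $i$. The vector $\gamma_ju_i-\gamma_iu_j$ lies in $u_o^\perp$ and is fixed by $J$. Hence $\gamma_jv_i-\gamma_iv_j=\gamma_jw_i-\gamma_iw_j$. Evaluate the quadratic form $\hat E$ on both sides, and use $G_{ij}=\gamma_i\gamma_j+[Q_\circ]_{ij}$. This yields

$$G_{ij}\,x_i^TEx_j=\gamma_i\gamma_j\,w_i^T\hat Ew_j-\tfrac12\gamma_j^2\,w_i^T\hat Ew_i-\tfrac12\gamma_i^2\,w_j^T\hat Ew_j+[Q_\circ]_{ij}\,v_i^T\hat Ev_j. \tag{15}$$

Each of the four terms has the form $\phi_i^T\mathcal L\psi_j$:

| Term | $\phi_i$ | $\mathcal L$ | $\psi_j$ |
|---|---|---|---|
| 1 | $\gamma_iw_i$ | $\hat E$ | $\gamma_jw_j$ |
| 2 | $\beta^{-1/2}w_i\otimes w_i$ | $-\frac12\mathrm{vec}(\hat E)$ | $\beta^{1/2}\gamma_j^2$ |
| 3 | $\beta^{1/2}\gamma_i^2$ | $-\frac12\mathrm{vec}(\hat E)^T$ | $\beta^{-1/2}w_j\otimes w_j$ |
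| 4 | $Q_\circ u_i\otimes v_i$ | $I\otimes\hat E$ | $Q_\circ u_j\otimes v_j$ |

By (14) and $\gamma\gamma^T\preceq G\preceq F$, every family of vectors in the table has Gram matrix at most $\beta F^2$.

Multiply $d$ copies of (15) and extend linearly to $\mathcal T$. This writes $G^d\langle\mathcal T\rangle$ as a sum of $4^d$ terms of the form in (8), with Gram matrices at most $\beta^dF^{2d}$. In each term, up to reordering and a scalar of modulus at most one, $\mathcal L$ is an identity matrix tensored with a flattening of the $\Lambda$-weighted tensor $\mathcal T$. Its operator norm is therefore at most $\|\mathcal T\|_\Lambda$. We conclude that

$$\pm\,G^d\langle\mathcal T\rangle\preceq(4\beta)^d\|\mathcal T\|_\Lambda F^{2d}. \tag{16}$$

*Step 4: summation.* Multiply (16) by $WZG^{h-g-2d}$ and sum over the nodes. By (10), (11) and (12),

$$\pm\,G^{q-d}\langle\mathcal T\rangle\preceq(4\beta)^d\|\mathcal T\|_\Lambda\sum_{\rm nodes}WZF^{2d}G^{h-g-2d}\preceq C(4\beta)^d\|\mathcal T\|_\Lambda G^q.$$

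Since $q\beta=C\ell^4$, the lemma follows. ∎

Integrate the case $d=1$ along a segment in the convex set $\Omega$, and pass to the limit in (4). For $\Sigma,\Sigma'\in\Omega$ and $\delta=\|\Sigma'-\Sigma\|_\Lambda$, this gives

$$e^{-L\delta}\,\mathcal K(X\Sigma X^T)\preceq\mathcal K(X\Sigma'X^T)\preceq e^{L\delta}\,\mathcal K(X\Sigma X^T). \tag{17}$$

This bound handles step 3 of the algorithm. It is too weak for step 4, whose error can be about $\sqrt n$ times larger in $\|\cdot\|_\Lambda$. There we use cancellation.

**Lemma 4.** *Let $\Sigma_0\in\mathcal A$ satisfy $\frac14I\preceq\Sigma_0\preceq4I$. Let $(\Delta_s)$ be a finite adapted sequence in $\mathcal E$, with each $\Delta_s$ symmetrically distributed given the past. Suppose there are numbers $\eta$ and $\omega_s$ such that, for all $E\in\mathcal E$,*

$$\|\Delta_s\|_\Lambda^2\le\frac{\eta^2}n,\qquad \mathbb E_{s-1}\langle\Delta_s,E\rangle_\Lambda^2\le\omega_s\|E\|_\Lambda^2,\qquad \sum_s\omega_s\le\frac{\eta^2}n. \tag{18}$$

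*Put $\Sigma'=\Sigma_0+\sum_s\Delta_s$. If $L\ell\eta$ is below a small absolute constant, then with probability at least $0.99$,*

$$\Sigma'\in\Omega\qquad\text{and}\qquad\mathcal K(X\Sigma'X^T)\approx_{CL\ell\eta}\mathcal K(X\Sigma_0X^T).$$

*Proof.* Let $M(\Sigma)$ be the sum of the first $m$ terms of $\mathcal K(X\Sigma X^T)$, plus $I/m$. It obeys the bound of Lemma 3. Consider the block diagonal matrix

$$\Psi(\Sigma)=M(\Sigma_0)^{-1/2}M(\Sigma)M(\Sigma_0)^{-1/2}\ \oplus\ \Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2},$$

which has order at most $2n$. If $\Sigma\in\mathcal A$ and $\|\Psi(\Sigma)-I\|_2\le\frac12$, then $\Sigma\in\Omega$ and

$$\|\partial^d\Psi(\Sigma)[\mathcal T]\|_2\le2L^d\|\mathcal T\|_\Lambda\qquad(1\le d\le4). \tag{19}$$

Let $\Sigma_s=\Sigma_{s-1}+\Delta_s$, and stop the process once $\|\Psi(\Sigma_s)-I\|_2>\frac14$. Since $2L\eta<\frac14$, continuity shows that (19) holds along the whole segment of every step taken. Put $\Xi_s=\Psi(\Sigma_s)-\Psi(\Sigma_{s-1})$, so $\|\Xi_s\|_2\le2L\eta$.

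The conditional covariance of $\Delta_s$ has operator norm at most $\omega_s$, on a space of dimension at most $n^2$. Hence

$$\|\mathbb E_{s-1}\Delta_s^{\otimes2}\|_\Lambda\le n\omega_s,\qquad \mathbb E_{s-1}\|\Delta_s\|_\Lambda^4\le\frac{\eta^2}n\cdot n^2\omega_s=\eta^2n\omega_s.$$

Expand $\Xi_s$ to third order. The odd terms have conditional mean zero by symmetry. Applying (19) to the second-order term and to the remainder gives

$$\sum_s\|\mathbb E_{s-1}\Xi_s\|_2\le\sum_s(L^2+L^4\eta^2)\,n\omega_s\le2L^2\eta^2.$$

For the variance, write $\Xi_s=\partial\Psi[\Delta_s]+R_s$ with $\|R_s\|_2\le L^2\|\Delta_s\|_\Lambda^2$. For a unit vector $c$, each of the at most $2n$ coordinates of $\partial\Psi[\Delta_s]c$ is a linear functional of $\Delta_s$ of norm at most $2L$. Therefore

$$\sum_s\|\mathbb E_{s-1}\Xi_s^2\|_2\le\sum_s(16L^2+2L^4\eta^2)\,n\omega_s\le18L^2\eta^2.$$

Apply Fact 3(b) to $\Xi_s-\mathbb E_{s-1}\Xi_s$. With probability at least $0.99$, the stopped process satisfies $\|\Psi(\Sigma_s)-I\|_2\le CL\ell\eta<\frac14$ at all times. On this event it is never stopped.

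Each value of $m$ thus gives an event of probability at least $0.99$, with the same constants. With probability at least $0.99$, infinitely many of these events occur. Letting $m\to\infty$ along them completes the proof. ∎

We can now prove the main result.

*Proof of Theorem 1.* Let $\Pi$ be the $\Lambda$-orthogonal projection onto $\mathcal E$. Put $Y=HD\Phi V$, so that $Y^T=T^{-1}B$. Step 5 gives

$$\tilde\Sigma=\Sigma_0+\Pi(\hat\Sigma-Y^TY),\qquad\text{where }\Sigma_0=\Sigma^*+\Pi(Y^TY-\Sigma^*).$$

*The error of step 3.* We have $\|V\Lambda^{1/2}\|_F^2\le2\,\mathrm{tr}\,\Lambda\le2n\ell$. By Fact 2 and Markov's inequality, with probability at least $0.99$,

$$\|Y^TY-\Sigma^*\|_\Lambda\le30\,n\ell/\sqrt t\le\tfrac14.$$

Then $\|Y\|_2^2\le3$ and $\frac14I\preceq\Sigma_0\preceq4I$. By (17),

$$\mathcal K(X\Sigma_0X^T)\approx_{\epsilon_1}K,\qquad \epsilon_1=C\ell^5n/\sqrt t. \tag{20}$$

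Hoeffding's inequality for the signs in $D$ shows that, with probability at least $0.99$, every entry of $Y$ has square at most $C\ell/t$. Fix such a $Y$, and call its rows $y_a^T$.

*The error of step 4.* Blocks with $kk'\le n$ have no error. Consider another pair, and let $\tau=\lceil nt/(kk')\rceil$. Then $n\le\tau\le t$. Entries of its blocks have weights

$$\Lambda_{jj}\Lambda_{j'j'}\le\frac{4n^2}{kk'}\le\frac{4n\tau}t. \tag{21}$$

Write the columns of its sparse embedding as $\sigma_ae_{h(a)}$, and reveal them in uniformly random order. At a given time, let

$$Z=\sum_{a\text{ revealed}}\sigma_ae_{h(a)}y_a^T,$$

with rows $z_1^T,\dots,z_\tau^T$. To the next column $a$, associate the matrix $\sigma_a(y_az_{h(a)}^T+z_{h(a)}y_a^T)$. These matrices sum to $Y^TS^TSY-Y^TY$.

Restrict each of them to the blocks of the pair and apply $\Pi$. Call the result $\Delta$. Processing the pairs one after another gives a conditionally symmetric sequence with sum $\Pi(\hat\Sigma-Y^TY)$.

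With probability at least $0.99$, for all pairs and at all times,

$$\|Z\|_2^2\le C\ell^2,\qquad \max_{h,j}Z_{hj}^2\le C\ell^3/\tau. \tag{22}$$

Indeed, given the order, $Z$ is a sum of independent centered matrices of norm at most $\sqrt3$. Its two variance parameters are at most $3$ and $3r/\tau\le3$. Each entry has variance at most $3/\tau$ and summands bounded by $\sqrt{C\ell/\tau}$. Bernstein's inequality and a union bound over at most $t^5$ events give (22). If (22) ever fails, replace all later increments by zero.

We verify (18) for this modified sequence. Before projection, an increment has at most $2kk'$ non-zero entries, each with square at most $C\ell^4/(t\tau)$. By (21),

$$\|\Delta\|_\Lambda^2\le\frac{C\ell^4n^2}{t\tau}\le\frac{C\ell^4n}t.$$

For $E\in\mathcal E$, we have $\langle\Delta,E\rangle_\Lambda=2\sigma_a\,y_a^TE'z_{h(a)}$, where $E'$ is $\Lambda E\Lambda$ restricted to the blocks. By (21), $\|E'\|_F^2\le(4n\tau/t)\|E\|_\Lambda^2$. If $\rho$ columns remain, then $a$ is uniform among them and $h(a)$ is uniform in $[\tau]$. Hence

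$$\mathbb E\big[\langle\Delta,E\rangle_\Lambda^2\mid\text{past}\big]\le\frac4{\rho\tau}\|YE'Z^T\|_F^2\le\frac{C\ell^2n}{\rho t}\|E\|_\Lambda^2.$$

Summing over $\rho\le t$ and over at most $\ell^2$ pairs gives (18) with $\eta=C\ell^{5/2}n/\sqrt t$. By Lemma 4 and (22), with probability at least $0.98$,

$$\tilde K\approx_{\epsilon_2}\mathcal K(X\Sigma_0X^T),\qquad \epsilon_2=C\ell^{15/2}n/\sqrt t. \tag{23}$$

For large $C_0$, the smallness condition of Lemma 4 holds, and $\epsilon_1,\epsilon_2\le\epsilon/6$. Then (20) and (23) give $\tilde K\approx_{\epsilon/2}K$. We have excluded six events, each of probability at most $0.01$. Lemma 1 gives (3), and the running time was established above. ∎

## 4 RISK INFLATION BOUND

Suppose that $b=b_0+e$, where $(b_0)_i=f_0(a_i)$ for some $f_0\in\mathcal H$. The noise $e$ has mean zero and covariance $\sigma^2I$, and is independent of the sketch. As in [4], let $\mathrm{risk}(\hat b)=\frac1n\mathbb E_e\|\hat b-b_0\|^2$.

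The exact fitted values are $b^*=K\alpha^*$. Algorithm 1 can compute $\tilde b=\tilde K\tilde\alpha$ without reading $A$ again. Let $d_\lambda=\mathrm{tr}\,K(K+\lambda I)^{-1}$. The next bound is in the spirit of [2].

**Theorem 2.** *On the event of Theorem 1,*

$$\sqrt{\mathrm{risk}(\tilde b)}\le\sqrt{\mathrm{risk}(b^*)}+\epsilon\sqrt{\frac{\lambda\|f_0\|_{\mathcal H}^2+\sigma^2d_\lambda}n}.$$

*Proof.* We have $\tilde b-b^*=\lambda(\tilde K+\lambda I)^{-1}(\tilde K-K)\alpha^*$. Write $\tilde K-K=K^{1/2}EK^{1/2}$ with $\|E\|_2\le\epsilon/2$. Since $K\preceq2\tilde K$, we have $\|(\tilde K+\lambda I)^{-1}K^{1/2}\|_2^2\le1/(2\lambda)$. Thus

$$\|\tilde b-b^*\|^2\le\epsilon^2\lambda\|f^*\|_{\mathcal H}^2.$$

Also $b_0=K^{1/2}z$ for some $z$ with $\|z\|\le\|f_0\|_{\mathcal H}$. Hence

$$\mathbb E_e\|f^*\|_{\mathcal H}^2\le\|f_0\|_{\mathcal H}^2+\sigma^2\,\mathrm{tr}\,K(K+\lambda I)^{-2}\le\|f_0\|_{\mathcal H}^2+\sigma^2d_\lambda/\lambda.$$

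Minkowski's inequality finishes the proof. ∎

## 5 EXTENSIONS

We extend the guarantee beyond the squared loss, and then show that the sketch cannot be made substantially smaller.

### 5.1 GENERAL CONVEX LOSSES

Replace the squared loss in (1) by $\mathcal L(f(a_1),\dots,f(a_n))$, where $\mathcal L:\mathbb R^n\to\mathbb R$ is convex. This includes support vector machines and logistic regression. The minimizer has dual coefficients $\alpha^*$ satisfying $-2\lambda\alpha^*\in\partial\mathcal L(K\alpha^*)$, where $\partial$ now denotes the subdifferential. Solving the dual problem for $\tilde K$, as in dual random projection [25], gives $\tilde\alpha$ with $-2\lambda\tilde\alpha\in\partial\mathcal L(\tilde K\tilde\alpha)$.

**Theorem 3.** *On the event of Theorem 1, these coefficients satisfy (3) for every convex $\mathcal L$ and every $\lambda>0$.*

*Proof.* Put $\delta=\tilde\alpha-\alpha^*$. Monotonicity of the subdifferential gives $\delta^T(\tilde K\tilde\alpha-K\alpha^*)\le0$. This is the middle inequality of (5), and the rest of that proof is unchanged. ∎

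### 5.2 A LOWER BOUND ON THE SKETCH SIZE

For the linear kernel, a Gaussian sketch with $O(n/\epsilon^2)$ columns suffices. For general kernels another factor of $n$ is needed, even with known row norms and unlimited computation.

**Theorem 4.** *Let $n\ge3$, $0<\epsilon\le1/10$, $q=\lfloor(n-1)/2\rfloor$ and $\kappa(x,y)=\langle x,y\rangle^q$. There are $b$ and $\lambda$ for which the following holds for all sufficiently large $p$. Let $S$ be a random $t\times p$ matrix chosen independently of $A$. Suppose that a procedure, given $S$ and $AS^T$, outputs coefficients satisfying (3) with probability at least $2/3$ for every $A$ with unit rows. Then $t=\Omega(n^2/\epsilon^2)$.*

*Proof.* Let $e_0,e_1,e_2$ be a uniformly random orthonormal triple in $\mathbb R^p$. With $\vartheta_j=2\pi j/n$ and $s\in(0,1)$, take the unit vectors

$$a_j=\sqrt{1-s}\,e_0+\sqrt s\,(\cos\vartheta_j\,e_1+\sin\vartheta_j\,e_2).$$

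Then $K_{ij}=(1-s+s\cos(\vartheta_i-\vartheta_j))^q$ is circulant. Since $2q<n$, the vector with entries $b_j=\cos q\vartheta_j$ is an eigenvector with eigenvalue $n(s/2)^q$.

Let $s_0=1/4$, $s_1=s_0(1+10\epsilon)^{1/q}$ and $\lambda=n(s_0/2)^q$. For $s=s_0$ the solution is $\alpha^*=b/(2\lambda)$. For $s=s_1$ it is smaller by a factor $1+5\epsilon$.

Because $b$ is an eigenvector, (3) forces $b^T\tilde\alpha\in(1\pm\epsilon)\,b^T\alpha^*$. The two resulting intervals are disjoint. The laws of $(S,AS^T)$ in the two cases therefore have total variation distance at least $1/3$.

We may assume that $t\le n^2/\epsilon^2$ and that $S$ has orthonormal rows. The sketch is a fixed function of

$$\big(\sqrt{1-s}\,Se_0,\ \sqrt s\,Se_1,\ \sqrt s\,Se_2\big).$$

The law of $\sqrt p\,(Se_0,Se_1,Se_2)$ does not depend on $S$. For fixed $t$, it converges in total variation to a standard Gaussian on $\mathbb R^{3t}$ as $p\to\infty$ [8].

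The two limiting Gaussian laws have Kullback–Leibler divergence $O(t(s_1-s_0)^2)=O(t\epsilon^2/q^2)$. Pinsker's inequality gives $t=\Omega(q^2/\epsilon^2)$. ∎

## 6 CONCLUSIONS

The relative-error guarantee and the running time of Chen et al. extend from the linear kernel to every rotation-invariant kernel, with no assumption on the input. After reading $A$, our algorithm spends time nearly linear in the size of its sketch. That size is optimal up to logarithmic factors among oblivious sketches of the form $AS^T$.

Theorem 4 does not exclude faster algorithms that access $A$ adaptively. We have not optimized the logarithmic factors, analyzed finite precision or run experiments.

## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In *ICML*, 2017.

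[3] H. Avron, H. Nguyen and D. Woodruff. Subspace embeddings for the polynomial kernel. In *NIPS*, 2014.

[4] S. Chen, Y. Liu, M. Lyu, I. King and S. Zhang. Fast relative-error approximation algorithm for ridge regression. In *UAI*, 2015.

[5] A. Chowdhury, J. Yang and P. Drineas. An iterative, sketching-based framework for ridge regression. In *ICML*, 2018.

[6] K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[7] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[8] P. Diaconis, M. Eaton and S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 1992.

[9] C. FitzGerald and R. Horn. On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.*, 1977.

[10] M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

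[11] J. Guella and V. Menegatto. Schoenberg's theorem for positive definite functions on products: a unifying framework. *J. Fourier Anal. Appl.*, 2019.

[12] P. Kacham and D. Woodruff. Sketching algorithms and lower bounds for ridge regression. In *ICML*, 2022.

[13] P. Li, T. Hastie and K. Church. Improving random projections using marginal information. In *COLT*, 2006.

[14] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NIPS*, 2017.

[15] C. Musco and D. Woodruff. Is input sparsity time possible for kernel low-rank approximation? In *NIPS*, 2017.

[16] J. Nelson and H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

[17] R. Renner. Symmetry of large physical systems implies independence of subsystems. *Nature Physics*, 2007.

[18] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

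[19] Z. Song, D. Woodruff, Z. Yu and L. Zhang. Fast sketching of polynomial kernels of polynomial degree. In *ICML*, 2021.

[20] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[21] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[23] D. Woodruff and A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. In *ICML*, 2020.

[24] D. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. In *ICML*, 2022.

[25] L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. In *COLT*, 2013.
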